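\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sur}{sur}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\del}{del}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Correlation Clustering with Node Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

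\begin{document}
\maketitle

\begin{abstract}
Known private algorithms for correlation clustering hide a single edge. We show how to hide all the edges of a vertex. Our main algorithm clusters a complete signed graph in polynomial time, at expected cost $1.387\cdot\OPT+\widetilde O(n)$, and for every vertex $v$ the clustering of the other vertices is differentially private with respect to the whole neighborhood of $v$. The ratio can be brought arbitrarily close to that of any rounding of the cluster LP, and arbitrarily close to $1$ if time is unbounded. We deduce that under standard $(\eps,\delta)$-node privacy the optimal additive error is $\Theta(n^2e^{-\eps/2})$, as long as this quantity is at least $n\log^4(n/\delta)$, and that it is attained with the same ratios.
\end{abstract}

\section{Introduction}

In correlation clustering~\cite{BBC04}, every pair among $n$ objects is marked as similar or dissimilar. We look for a partition of the objects that contradicts as few marks as possible. Recent approximation algorithms are based on the \emph{cluster LP}~\cite{CCL24}, which can be rounded with ratio below $1.387$~\cite{GS26}. When the objects are people, the marks record their relationships, and it is natural to ask for a partition that is differentially private~\cite{DMNS06}. There are two standard ways to apply this requirement to a graph.

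\textbf{Edge Privacy.} Here the output must hide one relationship. Bun, Eli\'a\v{s} and Kulkarni~\cite{BEK21} gave the first efficient algorithm, with additive error $O(n^{1.75})$, and Liu~\cite{Liu22} lowered the error to $\widetilde O(n^{1.5})$. Our starting point is the work of Cohen-Addad et al.~\cite{CFL22}, who obtained cost $O(1)\cdot\OPT+\widetilde O(n)$ and proved that error $\Omega(n)$ is necessary. Eli\'a\v{s} et al.~\cite{EKK26} have since reduced the ratio to $1.387$, and Fan and Zou~\cite{FZ27} have raised the lower bound to $\Omega(n\log n)$ for $\delta\le n^{-2}$.

\textbf{Node Privacy.} Here the output must hide all the relationships of one person~\cite{HLMJ09,KNRS13,BBDS13}. This is the notion that protects individuals. It is discussed in~\cite{CFL22} as hard to reconcile with accuracy, and we know of no nontrivial guarantee for correlation clustering under it. Running an edge-private algorithm with parameter $\eps/n$ gives error of order at least $n^2/\eps$.

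One obstacle is plain: the cluster of a vertex $v$ says something about the edges of $v$. A good clustering might also have to leak much more, since the neighborhood of $v$ affects where many \emph{other} vertices belong. We show that it need not. To separate the two effects we use joint differential privacy~\cite{KPRU14}. An algorithm is \emph{jointly node private} if, for every $v$, its output with $v$ erased hides all the edges of $v$ (Definition~\ref{def:dp}).

\paragraph{Our Results and Technical Overview.}
Our main result is that this protection is compatible with near-linear additive error and with the ratio of any rounding of the cluster LP.

\begin{theorem}\label{thm:main}
Fix $\gamma>0$, and suppose that the cluster LP has a polynomial-time $\alpha$-rounding. For $\eps\in(0,1]$ and $\delta\in(0,\frac12)$ there is a polynomial-time algorithm for unweighted complete graphs that is $(\eps,\delta)$-jointly node private, is also $(\eps,\delta)$-edge private, and has expected cost at most
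\[
(\alpha+\gamma)\cdot\OPT+O_\gamma\!\left(\frac{n\log^4(n/\delta)}{\eps^4}\right).
\]
In particular, the ratio can be $1.387$. Without the bound on the running time, the statement holds with $\alpha=1$.
\end{theorem}

It remains to hide the cluster of $v$ itself. We determine the price of doing so up to a constant factor.

\begin{theorem}\label{thm:node}
With $\alpha$, $\gamma$, $\delta$ and the running time as in Theorem~\ref{thm:main}, for every $\eps\ge1$ there is an $(\eps,\delta)$-node private algorithm of expected cost at most
$(\alpha+\gamma)\cdot\OPT+O(n^2e^{-\eps/2})+O_\gamma(n\log^4(n/\delta))$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $0\le\eps\le2\ln(n/8)$ and $\delta\le0.1$. Every $(\eps,\delta)$-node private algorithm has expected cost $\Omega(n^2e^{-\eps/2})$ on some instance with $\OPT=0$.
\end{theorem}

Thus, for inverse-polynomial $\delta$, the threshold for near-linear error under node privacy is $\eps=(2-o(1))\ln n$. We also show that Theorem~\ref{thm:main} needs $\delta>0$, regardless of running time.

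\begin{theorem}\label{thm:pure}
Fix $\eps>0$ and $c\in(0,1)$. If an $(\eps,0)$-jointly node private algorithm always has expected cost at most $\alpha\cdot\OPT+n^{2-c}$, then $\alpha=\Omega(\log n)$.
\end{theorem}

The algorithm appears in Section~\ref{sec:alg}. Sections~\ref{sec:privacy} and~\ref{sec:approx} analyze its privacy and its cost, and Section~\ref{sec:lower} proves the lower bounds. The algorithm has three parts.

The first part limits the influence of a vertex. One vertex can change all $n$ degrees, so we cannot even estimate the degrees. Instead we assign degree scales from the top down, and at each scale we ignore the vertices of much larger scale. Each vertex then affects $O(s)$ counts of order $s$, and Gaussian noise of order about $\sqrt s$ hides it. We next set aside the nearly isolated near-cliques. What remains splits into graphs of maximum degree $s$ on which we can afford an error of $\zeta s$ per vertex, for a small constant $\zeta$.

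The second part finds a good fractional clustering. We cannot grow a cluster around a pivot, because the cluster would reveal the pivot's neighborhood. Instead, two noisy multiplications by the adjacency matrix give each vertex a vector in dimension $O(\log n)$. We prove that one public list of polynomially many threshold rules on these vectors always contains a near-best cluster (Lemma~\ref{lem:rules}). A private greedy procedure selects from the list, and a constant number of its runs yields the fractional solution.

The third part rounds this solution. An arbitrary rounding algorithm could spread the data of one vertex over its entire output, so we run it only on synthetic instances. Their edges are chosen by an adversary that never sees the graph, and their vertex weights are learned from noisy counts. The result is a public table in which every vertex looks up its cluster.

\paragraph{Discussion of Recent Work.}
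Node privacy has been studied for community estimation in stochastic block models~\cite{MDFL26}; our inputs are worst-case. The synthetic graph of~\cite{EKK26} preserves the cut around each high-degree vertex approximately, so it cannot be released under node privacy with constant $\eps$. Without privacy, a ratio of $4/3-10^{-63}$ was recently obtained by combining a rounding of the cluster LP with a semidefinite program~\cite{Bey27}. Every improved LP rounding transfers through Theorem~\ref{thm:main}, but the gain from the semidefinite program does not. We have not optimized the powers of $\log(n/\delta)$ and $1/\eps$. Our constants, including the exponent of the running time, grow rapidly as $\gamma\to0$.

Several ingredients are borrowed. Setting aside near-cliques follows~\cite{CLM21,CLLN23}, and the use of robust connected components for privacy follows~\cite{CFL22}. Cao et al.~\cite{CCL25} solve the cluster LP by combining weight updates with families of disjoint clusters. Noisy power iteration is studied in~\cite{HP14}, and nets in logarithmic dimension are used for private clustering in~\cite{GKM20}. Lemma~\ref{lem:greedy} adapts the set cover analysis of~\cite{GLMRT10}. Our rounding combines the duality idea of~\cite{CV02} with the entropy argument behind private multiplicative weights~\cite{HR10}. The lower bounds use the anchor decoder of~\cite{FZ27}.

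\section{Preliminaries}

\paragraph{Correlation clustering.}
An instance is a graph $G=(V,E)$ on $V=[n]$, whose edges are the similar pairs. Let $A$ be its adjacency matrix, $N(u)$ the set of neighbors of $u$, $d(u)=|N(u)|$, and $N[u]=N(u)\cup\{u\}$. For $T\subseteq V$ put
\[
\gain(T)=\sum_{\{u,u'\}\subseteq T}(2A_{uu'}-1),\qquad \err(u,T)=|N[u]\triangle T|,\qquad \err(T)=\sum_{u\in T}\err(u,T).
\]
The cost of a clustering $\cC$ is $|E|-\sum_{C\in\cC}\gain(C)=\frac12\sum_{C\in\cC}\err(C)$, and $\OPT$ is the least cost. Treating the vertices of $S\cap T$ and $S\setminus T$ separately gives
\begin{equation}\label{eq:perturb}
\err(S)\le\err(T)+|S\triangle T|\cdot\Big(|S|+|T|+\max_{u\in S}|N[u]|\Big).
\end{equation}

A \emph{packing} $P$ is a family of disjoint sets, called its parts. We write $P(x,x')=1$ if some part contains both $x$ and $x'$, and $P(x,x')=0$ otherwise. Thus $P(x,x)=1$ means that $x$ is covered. For a vector $b$ we write $b(T)=\sum_{u\in T}b(u)$. Given \emph{fees} $b(u)\ge0$, define
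\[
\cost_b(P)=|E|-\sum_{T\in P}\big(\gain(T)-b(T)\big),\qquad \OPT_b=\min_P\cost_b(P).
\]

The cluster LP minimizes $|E|-\sum_Sz_S\gain(S)$ subject to $z\ge0$ and $\sum_{S\ni u}z_S=1$ for all $u$. An \emph{$\alpha$-rounding} takes a graph and an explicitly listed feasible solution, and returns a clustering whose expected cost is at most $\alpha$ times the value of the solution. A polynomial-time $\alpha$-rounding exists for every $\alpha>1.3865$~\cite{GS26}. We treat $\alpha\ge1$ as a constant.

\paragraph{Differential privacy.}
Write $X\approx_{\eps,\delta}Y$ if $\Pr[X\in O]\le e^\eps\Pr[Y\in O]+\delta$ for every event $O$, and likewise with $X$ and $Y$ exchanged. For a clustering $\cC$, let $\cC-v$ be the partition that it induces on $V\setminus\{v\}$.

\begin{definition}\label{def:dp}
An algorithm $\cA$ is \emph{$(\eps,\delta)$-node private} if $\cA(G)\approx_{\eps,\delta}\cA(G')$ whenever $G$ and $G'$ differ only in edges at one vertex $v$. It is \emph{$(\eps,\delta)$-jointly node private} if $\cA(G)-v\approx_{\eps,\delta}\cA(G')-v$ for all such $G,G',v$. It is \emph{$(\eps,\delta)$-edge private} if $\cA(G)\approx_{\eps,\delta}\cA(G')$ whenever $G$ and $G'$ differ in one edge.
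\end{definition}

\begin{fact}[see~\cite{DR14}]\label{fact:dp}
\begin{enumerate}[(a),nosep]
\item If, given any common past, the $i$-th outputs of two processes are related by $\approx_{\eps_i,\delta_i}$, then their transcripts are related by $\approx_{\sum\eps_i,\sum\delta_i}$.
\item If $\eps<1$ and $\|a-a'\|_2\le\eps/(2\sqrt{\ln(2/\delta)})$, then $\mathcal N(a,I)\approx_{\eps,\delta}\mathcal N(a',I)$.
\item If one of $m$ options is drawn with probability proportional to $\exp(\mathrm{score}/a)$, then with probability at least $1-e^{-t}$ its score is within $a(\ln m+t)$ of the maximum.
\end{enumerate}
\end{fact}

We also use the regret bound for online gradient ascent in one dimension.

\begin{fact}[\cite{Zin03}]\label{fact:ogd}
Let $I$ be a closed interval of length at most $a$, and let $q_1\in I$ and $|g_1|,\dots,|g_r|\le g$. Let $q_{j+1}$ be the point of $I$ nearest to $q_j+ag_j/(g\sqrt r)$. Then $\frac1r\sum_jg_j(q-q_j)\le ag/\sqrt r$ for every $q\in I$.
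\end{fact}

Running times assume real arithmetic and exact sampling. We write $a_+=\max(a,0)$.

\section{Node-Private Algorithm for Correlation Clustering}\label{sec:algorithm}\label{sec:alg}

Let $L=\ln(n/\delta)$, and assume that $\gamma\le1/4$ is a power of $1/2$. We prove a ratio of $\alpha+O(\gamma)$, which suffices after rescaling. The parameters are fixed in the following order.
\begin{itemize}[itemsep=0pt]
\item $K=16/\gamma$, $\eta_0=10^{-3}$, $\eta_1=\eta_0/(60K)$ and $\eta=\gamma\eta_1/1000$ govern scales and near-cliques.
\item $\xi>0$ is a small constant, fixed after Lemma~\ref{lem:volume}. Let $W=\lceil\xi^{-1}\log_2K\rceil$ and $\zeta=\xi2^{-W}/3$.
\item For the fractional solution, let $\tau=\zeta^2$, $\lambda=\tau/3$, $\Lambda=2/\tau$ and $r=\lceil(\Lambda/\zeta)^2\rceil$. Choose $\iota>0$ so small that $\mu=9\sqrt\iota/\lambda$ satisfies $8(10\mu+4\iota)\le\tau/3$. Let $D=\lceil C\iota^{-8}\ln n\rceil$ and $\sigma=C\sqrt L/\eps$ for a large absolute constant $C$.
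\item For the rounding, let $r'=\lceil(2\alpha\Lambda r/\zeta)^2\rceil$. The small constant $\chi>0$ is fixed in Lemma~\ref{lem:round}.
\item $s_0$ is the least power of two above $C_1L^4/\eps^4$, and $\nu=\sqrt{s_0}$. The constant $C_1=C_1(\gamma)$ is chosen last. The constants hidden in our lemmas do not depend on it.
\end{itemize}
If $n<s_0$ we output singletons. So we assume $n\ge s_0$.

To \emph{estimate a number within $a$} is to add independent Gaussian noise of standard deviation $a/(C_0\sqrt L)$. We call $a$ the \emph{tolerance}. A run is \emph{accurate} if no noise exceeds its tolerance. We make $n^{O_\gamma(1)}$ estimates, so for a suitable $C_0=O_\gamma(1)$ the run is accurate with probability at least $1-\delta/n^{10}$.

\begin{algorithm}[ht]
\caption{Jointly node-private correlation clustering}\label{alg:main}
\begin{enumerate}[itemsep=2pt,leftmargin=*]
\item \emph{Levels.} Run rounds $s=2^{\lceil\log_2n\rceil},\dots,2s_0,s_0$. In round $s$, each vertex $u$ without a level counts its neighbors that, at the start of the round, have no level or have level at most $Ks$. Estimate the count within $s/2$, and set $\ell(u)=s$ if the estimate is at least $s$. At the end, the remaining vertices get level $0$.

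Let $H$ consist of the edges whose endpoints have positive levels within a factor $K$ of each other. From now on, $N$, $\err$ and $\gain$ refer to $H$.
\item \emph{Cores.} For each $u$ of positive level, estimate
$\rho(u)=\eta_0|N[u]|^2-\err(N[u])-\eta_0\ell(u)^2/100$
within $10^{-6}\ell(u)^2$. Call $u$ a \emph{core} vertex if the estimate is at least $10^{-6}\ell(u)^2$.
\item \emph{Atoms.} Link core vertices $u,u'$ if $J(u,u')=|N[u]\triangle N[u']|/|N[u]\cup N[u']|$ is at most $1/2$. The components are the \emph{classes}. For each class $T$, estimate
$\omega(T)=\sum_{u\in T}(\eta|T|-\err(u,T))/\ell(u)$
within $\nu$. Call $T$ an \emph{atom} if the estimate is at least $3\nu$. Let $U$ be the set of vertices of positive level that are in no atom.
\item \emph{Fees.} For each $u\in U$ and each atom $T$, estimate $(2|N(u)\cap T|-|T|)_+$ within $\xi\ell(u)$. Let $T(u)$ be the atom with the largest estimate $a$, and set $b(u)=(a-\xi\ell(u))_+$. If there is no atom, set $b(u)=0$.
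\item \emph{Bands.} Cut the sequence of powers of two into blocks of $W$ terms, at a uniformly random offset. For each block containing a round of Step~1, its \emph{band} $B$ consists of the vertices of $U$ with level in the block. Let $s$ be three times the largest term of the block. Run Algorithms~\ref{alg:frac} and~\ref{alg:round} on $H[B]$, with the fees rounded down to multiples of $\zeta s$, to get a packing of $B$.
\item \emph{Output.} Each part of these packings is a cluster. Each atom $T$ forms a cluster together with the uncovered vertices $u\in U$ that have $b(u)>0$ and $T(u)=T$. All other vertices are singletons.
\end{enumerate}
\end{algorithm}

The main procedure is Algorithm~\ref{alg:main}. The fee $b(u)$ is the gain that $u$ gives up by not joining an atom. The rest of this section concerns one band $B$, and $A$ denotes the adjacency matrix of $H[B]$. In an accurate run, its degrees and fees are at most $s$ (Lemma~\ref{lem:structure}). Note that $s_0\le s=O_\gamma(n)$.

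\paragraph{The fractional solution.}
Each vertex will hold a vector $\Phi_u\in\mathbb R^D$ and a \emph{price} $q(u)\in[0,2s]$. The \emph{surplus} of a set is $\sur(T)=\gain(T)-q(T)$. Since $\gain(T)\le|T|(s-(|T|-1)/2)$, a set of positive surplus has at most $2s$ vertices.

Let $\Theta$ be an $(\iota/2)$-net of the ball of radius $4/\iota^3$ in $\mathbb R^D$. A cubic grid gives such a net with $2^{O_\gamma(D)}=n^{O_\gamma(1)}$ points. Let $p\in[n,2n]$ be prime. Let $\Pi$ be the Euclidean projection onto $\{f\in\mathbb R^h:f\ge0,\ \sum_if_i\le1\}$.

\begin{definition}[Rules]\label{def:rule}
An \emph{$h$-rule} consists of $\theta_1,\dots,\theta_h\in\Theta$, integers $m_1,\dots,m_h\in[0,2s]$, and $a,a'\in\mathbb Z_p$. It defines disjoint sets $T_1,\dots,T_h$ as follows. For a vertex $u$, put
\[
\tilde t_i(u)=\frac{2s\ip{\Phi_u}{\theta_i}-m_i-q(u)}{\lambda s},
\]
and let $f'_i(u)$ be $(\Pi(\tilde t(u))_i-2\mu)_+$ rounded down to a multiple of $1/p$. Lay out consecutive intervals of lengths $pf'_1(u),\dots,pf'_h(u)$ in $\{0,\dots,p-1\}$. Then $u\in T_i$ if $(au+a')\bmod p$ is in the $i$-th interval.
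\end{definition}

There are $n^{O_\gamma(h)}$ such rules, and the placement of $u$ depends only on $u$, $\Phi_u$ and $q(u)$. The efficient algorithm uses only $1$-rules.

\begin{algorithm}[ht]
\caption{Fractional solution for a band}\label{alg:frac}
\begin{enumerate}[itemsep=2pt,leftmargin=*]
\item Give each vertex of $[n]$ a uniformly random row in $\{\pm1/\sqrt D\}^D$. Let $X_0$ consist of the rows of $B$. With standard Gaussian matrices $\Xi_1,\Xi_2$, compute
\[
X_1=AX_0+\sigma\sqrt s\,\Xi_1,\qquad X_2=A\bar X_1+4\sigma^2s\sqrt D\,\Xi_2,\qquad \Phi=X_2/s^{3/2},
\]
where $\bar X_1$ is $X_1$ with every row projected onto the ball of radius $4\sigma\sqrt{sD}$.
\item Set $q=b$. For $j=1,\dots,r$:
\begin{enumerate}[(a),nosep]
\item \emph{Greedy pass.} Set $R=B$ and $P_j=\emptyset$. Repeat at most $n+1$ times: give each $1$-rule the score $\sur(T_1\cap R)_+$, give an extra option \textsc{stop} the score $2\tau s^2$, and draw an option with probability proportional to $\exp(\mathrm{score}/(4s\nu))$. On \textsc{stop}, end the pass. Otherwise add $T_1\cap R$ to $P_j$ and remove it from $R$.
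\item Replace each $q(u)$ by the point of $[b(u),2s]$ nearest to $q(u)+\frac{2s}{\Lambda\sqrt r}(\Lambda P_j(u,u)-1)$.
\end{enumerate}
\item The \emph{label} of $u$ is $(u,b(u),i_1,\dots,i_r)$, where $i_j\in[n+1]\cup\{\bot\}$ is the draw of pass $j$ that covered $u$, if any.
\end{enumerate}
\end{algorithm}

\paragraph{The rounding.}
Let $\cX$ be the set of all $n^{O_\gamma(1)}$ possible labels, and let $w^*\in\{0,1\}^{\cX}$ indicate those that occur. Each $P_j$ extends to a packing of $\cX$, whose parts are the sets of labels with a common value $i_j\ne\bot$. For labels $x,x'$ define
\begin{gather*}
y(x,x')=\frac\Lambda r\sum_{j\le r}P_j(x,x'),\qquad \cov(x)=y(x,x),\\
\psi(x)=b(x)\min(\cov(x),1)+2s(\cov(x)-1)_+.
\end{gather*}
So the fractional solution gives weight $\Lambda/r$ to every part, and $\psi$ charges for fees and for excess coverage. A \emph{kernel} is a symmetric function $\kappa:\cX^2\to[0,1]$ that vanishes wherever $y$ does. We regard $w\in[0,1]^\cX$ as vertex weights and $\kappa$ as edge probabilities. For a packing $P$ of $\cX$, let
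\begin{align*}
\cost(w,\kappa,P)&=\tfrac12\sum_{x,x'}w_xw_{x'}\big[\kappa+(1-2\kappa)P\big](x,x')+\sum_xw_xb(x)P(x,x),\\
\val(w,\kappa)&=\tfrac12\sum_{x,x'}w_xw_{x'}\big[\kappa+(1-2\kappa)y\big](x,x')+\sum_xw_x\psi(x).
\end{align*}
The double sums include $x=x'$. The \emph{excess} is $\cE=\cost-\alpha\cdot\val$. We split it as $\cE=\cE_1+\cE_2$, where $\cE_1$ is linear and $\cE_2$ is quadratic in $w$. The term $\cE_1$ does not involve $\kappa$.

A \emph{cell} of a list of packings is a nonempty set obtained by choosing a nonempty sublist and intersecting one part from each of its members. For $\|w\|_1\le M$, the \emph{entropy} of $w$ is that of the distribution $(w/M,\,1-\|w\|_1/M)$.

\begin{algorithm}[ht]
\caption{Rounding for a band}\label{alg:round}
\begin{enumerate}[itemsep=2pt,leftmargin=*]
\item Estimate $|B|$ within $\nu$ and add $2\nu$ to obtain $M$. Let $\cW$ be the set of $w\in[0,1]^\cX$ with $\|w\|_1\le M$ and $w(T)\le2s$ for every part $T$ of $P_1,\dots,P_r$. Set $\kappa=0$.
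\item For $t=r+1,\dots,r+r'$:
\begin{enumerate}[(a),nosep]
\item Let $w$ maximize entropy on $\cW$. Compute a packing $P$ from $(w,\kappa)$ by Lemma~\ref{lem:blackbox}.
\item Estimate within $\nu$ the number $\cE_1(w^*,P)/s$, and $w^*(T)$ for each cell $T$ of $P_1,\dots,P_{t-1},P$. Keep in $\cW$ only the vectors on which these linear functions are within $\nu$ of their estimates.
\item Let $w'$ maximize entropy on the new $\cW$. If $\|w-w'\|_1>\chi M$, return to (a).
\item Let $P_t=\{T\in P:w'(T)\le8rs\}$ and $g_t=(1-2P_t)-\alpha(1-2y)$. Wherever $y>0$, replace $\kappa$ by the point of $[0,1]$ nearest to $\kappa+g_t/(2\alpha\Lambda\sqrt{r'})$.
\end{enumerate}
\item Choose $t\in\{r+1,\dots,r+r'\}$ uniformly. Output the packing that $P_t$ induces on $B$ through the labels.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:round} aborts and returns the empty packing if $M\notin[1,4n]$, if $\cW$ becomes empty, or if it returns to (a) more than $8\chi^{-2}\ln(|\cX|+1)$ times. Entropy maximization is a convex program of polynomial size. By strong concavity, solving it to inverse-polynomial precision suffices for our analysis, and the precision plays no role in privacy. The total running time is therefore $n^{O_\gamma(1)}$.

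\paragraph{The variant with unbounded time.}
Compute $\Phi$ and $M$ as above, and set $q=b$ and $h=\lfloor M/(\zeta s)\rfloor$. Draw one $h$-rule with probability proportional to $\exp(\sum_i\sur(T_i)_+/(4s\nu))$. Estimate each $\sur(T_i)_+$ within $\tau s^2$, and output the sets whose estimate exceeds $\tau s^2$. If $h\le0$, output the empty packing.

\section{Analysis of Privacy}\label{sec:privacy}

We first record the structure that limits the influence of a vertex. Call $u\notin T$ a \emph{suitor} of an atom $T$ if it has at least $|T|/3$ neighbors in $T$.

\begin{lemma}\label{lem:structure}
Each of the following holds if the run has been accurate up to the step it concerns.
\begin{enumerate}[(a),nosep]
\item A vertex with no level at the start of round $s$ has at most $3s$ neighbors in $G$ of final level at most $2Ks$. Moreover, $d_H(u)\le3\ell(u)$ and $\ell(u)\le2d_G(u)$ for all $u$.
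\item A core vertex $u$ has $|N[u]|\ge\ell(u)/10$. Any two core vertices have $J\le0.004$ or $J\ge0.996$, and the first case holds exactly when they are in the same class. If $u,u'$ are in a class $T$, then $|N[u]\triangle N[u']|\le0.005|N[u]|$, $\ell(u')\le40\ell(u)$ and $|T|\le8\ell(u)$.
\item An atom $T$ has $\err(T)\le40\eta|T|^2$, $|T|\ge s_0/11$, and $\err(u,T)\le|T|/100$ for all $u\in T$. It has at most $120\eta|T|$ suitors.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first claim is trivial in the first round. Otherwise the count of the vertex in round $2s$ was less than $3s$, and it included all these neighbors. The bound on $d_H$ follows. A vertex that gets level $s$ has count at least $s/2$.

(b) A core vertex has $\rho(u)\ge0$. Hence $S=N[u]$ satisfies $\err(S)\le\eta_0|S|^2$ and $|S|\ge\ell(u)/10$. Let $S'=N[u']$ for another core vertex. Each $x\in S\cap S'$ has $\err(x,S)+\err(x,S')\ge|S\triangle S'|$. Summing gives
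\[
|S\cap S'|\cdot|S\triangle S'|\le2\eta_0|S\cup S'|^2,
\]
that is, $J(1-J)\le0.002$. This proves the dichotomy. The Jaccard distance $J$ satisfies the triangle inequality, so being linked is transitive. Within a class, $|S\triangle S'|\le0.004|S|/0.996\le0.005|S|$, and $\ell(u')\le10.05|S|\le40\ell(u)$ by (a). A member of the class outside $S$ has at least $|S|/2$ neighbors in $S$, so there are at most $2\eta_0|S|$ of them. Thus $|T|\le2|S|\le8\ell(u)$.

(c) We have $\omega(T)>0$, and the levels in $T$ are within a factor $40$. This bounds $\err(T)$. Some $u_0\in T$ therefore has $\err(u_0,T)\le40\eta|T|$. Applying (b) to $u_0$ gives the next two claims. Each suitor contributes at least $|T|/3$ to $\err(T)$.
\end{proof}

Fix $G$ and $v$. We compare the \emph{real run} on $G$ with a \emph{reference run} on $G-v$, in which $v$ takes no part and all parameters are unchanged. The \emph{view} of a run consists of the public random choices (the offset, the sign vectors and the coins of Algorithm~\ref{alg:round}), the options drawn, the classes with $v$ erased, and all noisy values except those belonging to $v$ or to a class $\{v\}$. The remaining noisy values are the \emph{hidden state}. The view determines the levels, fees, vectors, prices and labels of all vertices other than $v$. It also determines the output with $v$ erased.

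In the next two lemmas we fix a common past view and a hidden state, such that the real run has been accurate so far.

\begin{lemma}\label{lem:sens}
The two runs have the same classes, once $v$ is erased. In each estimation step, divide every estimated quantity of the view by its tolerance. The resulting vectors of the two runs are at Euclidean distance $O_\gamma(1/\nu)$.
\end{lemma}
\begin{proof}
\emph{Levels.} If $v$ is counted in round $s$, then it had no level at the start of round $Ks$, or else $Ks\ge n$. By Lemma~\ref{lem:structure}(a) it changes at most $3Ks$ counts, each by $1$. The distance is at most $\sqrt{3Ks}/(s/2)$.

\emph{Cores.} Write $\ell=\ell(v)$; if $\ell=0$, nothing changes from here on. Only vertices within two steps of $v$ in $H$ are affected, and their levels are within a factor $K^2$ of $\ell$. For each of the at most $3\ell$ neighbors $u$ of $v$, the value $\rho(u)$ changes by $O(K\ell)$. For any other $u$ it changes by $|N[u]\cap N(v)|\le3\ell$, and these changes sum to $O(K\ell^2)$. The squared changes thus sum to $O_\gamma(\ell^3)$, while the tolerances are $\Omega_\gamma(\ell^2)$.

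\emph{Atoms.} Erasing $v$ moves each $J(u,u')$ by $O(1/s_0)$. By Lemma~\ref{lem:structure}(b), the classes are the same. The term of $v$ in $\omega$ is $O(1)$. Every other term of its class changes by at most $2/\ell(u)$, which is $O(1)$ in total. In the other classes only the terms of neighbors of $v$ change, by at most $3K$ in total.

\emph{Fees.} The quantities change only if $v$ is in an atom $T$, and then only for suitors $u$ of $T$, each by at most $1$. There are at most $|T|$ suitors, and each has $\ell(u)\ge|T|/9$. The distance is at most $9/(\xi\sqrt{|T|})$.

\emph{Bands.} The vector $w^*$ changes in one coordinate, and each label lies in at most $2^{r+r'}$ cells. Both $|B|$ and $\cE_1(w^*,P)/s$ change by $O_\gamma(1)$. For the variant with unbounded time, note that
\begin{equation}\label{eq:sens}
\big|\sur(T)_+-\sur(T\setminus\{v\})_+\big|\le4s.
\end{equation}
Indeed, both terms vanish unless $|T|\le2s+1$. In that case $v$ changes the gain and the price by at most $2s$ each.
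\end{proof}

A greedy pass makes many draws, but $v$ influences them only until it is covered.

\begin{lemma}\label{lem:greedy}
The sequences of options drawn in a greedy pass of the two runs are related by $\approx_{O(L/\nu),\,\delta/n^{10}}$.
\end{lemma}
\begin{proof}
Call a rule a \emph{hit} if it places $v$ in $T_1$, given the fixed values $\Phi_v$ and $q(v)$. Let $t^*$ be the first draw that is a hit, or the last draw if there is none. After $t^*$ the runs behave identically. Up to $t^*$, the other options have equal weights in the two runs, and by~\eqref{eq:sens} the weights of hits are within a factor $e^{1/\nu}$.

Take either run as the first one, and let $p_t$ be its conditional probability of a hit at draw $t$. The total weight in the second run is at most $1+2p_t/\nu$ times that in the first. So the likelihood ratio of the first run to the second is at most
\[
\exp\Big(\frac1\nu+\frac2\nu\sum_{t\le t^*}p_t\Big).
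\]
In the first run, $\mathbf 1[\text{no hit up to draw }t]\cdot\exp(p_1+\dots+p_t)$ is a nonnegative supermartingale that starts at $1$. Hence $\sum_{t\le t^*}p_t\le10L+1$, except with probability $e^{-10L}\le\delta/n^{10}$.
\end{proof}

\begin{theorem}\label{thm:privacy}
Algorithm~\ref{alg:main} is $(\eps,\delta)$-jointly node private and $(\eps,\delta)$-edge private. So is its variant with unbounded time.
\end{theorem}
\begin{proof}
Modify the real run so that, after its first inaccurate step, it continues from its view as the reference run would. This changes it with probability at most $\delta/n^{10}$.

Fix a past view and a hidden state. The next piece of the view in the two runs is related by $\approx_{\eps',\delta/n^{10}}$, with the following values of $\eps'$.
\begin{itemize}[nosep]
\item For an estimation step, $\eps'=O_\gamma(L/\nu)$, by Lemma~\ref{lem:sens} and Fact~\ref{fact:dp}(b).
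\item For a greedy pass, $\eps'=O(L/\nu)$, by Lemma~\ref{lem:greedy}. For the draw of an $h$-rule, $\eps'=2/\nu$, by~\eqref{eq:sens}.
\item For each of $X_1$ and $X_2$, $\eps'=\eps/8$. Indeed, $v$ changes at most $s$ other rows. The changes have norm at most $1$ in $X_1$ and at most $4\sigma\sqrt{sD}$ in $X_2$. In both cases the total change is at most $1/\sigma$ times the standard deviation of the noise.
\end{itemize}
The reference run does not depend on the hidden state. These relations therefore survive averaging over the hidden state given the view, and Fact~\ref{fact:dp}(a) applies. Given the hidden state before Step~5, only the band of $v$ differs between the runs, so we pay for one band. There are then $O_\gamma(\log n)$ steps. Their total loss is $\eps/4+O_\gamma(L^2/\nu)\le\eps/2$ when $C_1$ is large. The real view and the reference view are thus related by $\approx_{\eps/2,\delta/4}$. Two graphs that differ only at $v$ have the same reference run, which proves joint node privacy.

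For edge privacy, compare the runs on two graphs that differ in an edge $xx'$, with nothing hidden, and modify the first run as before. In each round of Step~1, at most two counts change, by $1$. The values $\rho(u)$ change by $O(K\ell(u))$ for $u\in\{x,x'\}$, and by at most $2$ for their neighbors. The classes agree by the same gap as above. The values $\omega$ and the quantities of Step~4 change by at most $2$ in total. Only two rows of $X_1$ and of $X_2$ change. Scores change by at most $2$, and only for rules that cover $x$ while it is still uncovered. The rounding reads only labels. So all the bounds above remain valid.
\end{proof}

\section{Analysis of Approximation}\label{sec:approx}

Every clustering costs less than $n^2$. We may therefore ignore events of total probability $O(n^{-3})$, and in particular we assume that the run is accurate. The heart of the analysis is the following guarantee for one band.

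\begin{theorem}\label{thm:band}
Suppose that all degrees and fees in a band $B$ are at most $s$. Then the packing $P$ computed for $B$ satisfies
\[
\mathbb E[\cost_b(P)]\le\alpha\cdot\OPT_b+O(\zeta s|B|)+O_\gamma(\nu s).
\]
The variant with unbounded time achieves this with $\alpha=1$.
\end{theorem}

We first derive Theorem~\ref{thm:main} from it.

\subsection{Reduction to bands}

Let $\del(u)=d_G(u)-d_H(u)$.

\begin{lemma}\label{lem:levels}
There is a clustering $\cC^\circ$ of $G$ of cost $Z\le(1+4\gamma)\OPT+16ns_0$ in which every non-singleton cluster $C$ has $|C|\ge8s_0$ and $|C|/8\le\ell(u)\le2|C|/\gamma$ for all $u\in C$. Consequently, it cuts all edges of $E\setminus E(H)$, and $\OPT(H)+|E\setminus E(H)|\le Z$.
\end{lemma}
\begin{proof}
Start from an optimal clustering. As long as some $u$ in a non-singleton cluster $C$ has
\[
2|N_G(u)\cap C|-(|C|-1)<\gamma d_G(u)+8s_0,
\]
make $u$ a singleton. The left side is the increase in cost. All edges of removed vertices end up cut, so $Z\le\OPT+2\gamma Z+8ns_0$. This gives the bound on $Z$.

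In a remaining non-singleton cluster, $|C|\ge8s_0$, and each $u\in C$ has $d_G(u)\le|C|/\gamma$ and $|N_G(u)\cap C|\ge|C|/2$. So $\ell(u)\le2|C|/\gamma$. In the round $s\in(|C|/8,|C|/4]$, we have $Ks\ge2|C|/\gamma$, so all of $C$ is counted. If $u$ has no level yet, its count is at least $2s$, and it gets level $s$. Thus the levels in $C$ are at least $|C|/8$ and are within a factor $K$.
\end{proof}

\begin{lemma}\label{lem:core}
Let $|T|\ge2$ and $\err(T)\le\eta_0|T|^2/4$. Every vertex $u$ with $\err(u,T)+\del(u)\le\eta_1|T|$ is a core vertex, and all such vertices are in one class.
\end{lemma}
\begin{proof}
The vertex $u$ has a neighbor in $H$, so $0<\ell(u)\le2d_G(u)\le3|T|$. Every vertex of $N[u]$ has a closed neighborhood of size at most $12K|T|$. By~\eqref{eq:perturb},
\[
\err(N[u])\le(\eta_0/4+15K\eta_1)|T|^2=\eta_0|T|^2/2.
\]
Hence $\rho(u)\ge(0.99-0.5-0.09)\eta_0|T|^2\ge2\cdot10^{-6}\ell(u)^2$, and $u$ is a core vertex. Any two such vertices have $J<1/2$.
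\end{proof}

\begin{lemma}\label{lem:volume}
The quantity $\vol=\sum_{u\in U}\ell(u)$ is $O_\gamma(Z)$, with a constant that does not depend on $\xi$.
\end{lemma}
\begin{proof}
For $u\in C\in\cC^\circ$, let $c(u)=\err(u,C)+\del(u)$. These numbers sum to $2Z$. A singleton has $\ell(u)\le2c(u)$. Let $\eta_2>0$ be small in terms of $\eta$ and $\eta_1$. A non-singleton cluster with $c(C)\ge\eta_2|C|^2$ has total level at most $2c(C)/(\gamma\eta_2)$.

Consider any other cluster $C$. By Lemma~\ref{lem:core}, its vertices with $c(u)\le\eta_1|C|$ lie in one class $T$. So $|C\setminus T|\le(\eta_2/\eta_1)|C|$. By Lemma~\ref{lem:structure}(b), every $u\in T$ has $\err(u,C)\le|C|/100$. A vertex of $T\setminus C$ thus contributes at least $|C|/2$ to $\err(C)$, and so $|T\setminus C|\le2\eta_2|C|$. Now~\eqref{eq:perturb} gives $\err(T)=O(\eta_2/\eta_1)|C|^2\le\eta|T|^2/80$. If $\ell_{\max}\le11|C|$ is the largest level in $T$, then
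\[
\omega(T)\ge\frac{\eta|T|^2-40\err(T)}{\ell_{\max}}=\Omega(\eta s_0)\ge4\nu.
\]
So $T$ is an atom. Every $u\in C\cap U$ therefore has $c(u)>\eta_1|C|\ge\eta_1\gamma\ell(u)/2$.
\end{proof}

We fix $\xi\le\gamma$ so that Lemma~\ref{lem:volume} gives $\xi\cdot\vol\le\gamma Z$.

\begin{lemma}\label{lem:fees}
Let $\cost_b$ and $\OPT_b$ refer to $H[U]$ with the fees of Step~4. There is a number $F\ge0$ with the following properties.
\begin{enumerate}[(a),nosep]
\item For any packing $P$ of $U$, the clustering of Step~6 costs at most $F+\cost_b(P)+\gamma Z$ in $H$.
\item $F+\OPT_b\le\OPT(H)+3\gamma Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cC^*$ be an optimal clustering of $H$, and let $C(u)$ be the cluster of $u$. We first show that each atom $T$ lies in one cluster $C_T$, whose other vertices are suitors of $T$. Write $k=|T|$. Making $T$ a separate cluster raises the total gain by at least
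\[
\sum_{u\in T}\Big(\tfrac12|T\setminus C(u)|+|C(u)\setminus T|-2\err(u,T)\Big).
\]
This is not positive, so some cluster $C_T$ has $|C_T\triangle T|\le0.04k$. A vertex $u\in T\setminus C_T$ would have $\err(u,C_T)\le0.05k$ and would gain by moving to $C_T$. Thus $T\subseteq C_T$. A vertex of $C_T\setminus T$ does not gain by becoming a singleton, so it has at least $(k-0.04k)/2$ neighbors in $T$. Each atom is more than half of its cluster, so distinct atoms lie in distinct clusters.

Let $m_T$ be the number of suitors of $T$. If a suitor $u$ is outside $C_T$, then its at least $|T|/3$ edges to $T$ are cut. If it is inside $C_T$, then $\err(u,T)+\del(u)>\eta_1|T|$. Otherwise Lemma~\ref{lem:core} would make it a core vertex, and it would be linked to the vertices of $T$. Since $|C_T\setminus T|\le120\eta|T|$, we get $\err(u,C_T)+\del(u)\ge\eta_1|T|/2$. Moreover, $\sum_u(\err(u,C(u))+\del(u))\le2Z$ by Lemma~\ref{lem:levels}. Therefore
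\begin{equation}\label{eq:suitors}
\sum_Tm_T^2\le120\eta\sum_T|T|m_T\le120\eta\,(3+2/\eta_1)\,2Z\le\gamma Z.
\end{equation}

Put $F=|E(H)|-|E(H[U])|-\sum_T\gain(T)-b(U)$. Each $b(u)$ is at most the number of edges from $u$ to atoms, so $F\ge0$. A vertex $u$ that joins an atom $T$ in Step~6 is a suitor, and it adds at least $b(u)$ to the gain through its pairs with $T$. Pairs of vertices that join the same atom are accounted for by~\eqref{eq:suitors}. This proves (a).

For (b), take the packing formed by the clusters of $\cC^*$ contained in $U$. Vertices of level $0$ are isolated in $H$, so they are singletons in $\cC^*$. Each uncovered $u\in U$ is thus in some $C_T$, and its pairs with $T$ contribute at most $b(u)+2\xi\ell(u)$ to the gain. Now use~\eqref{eq:suitors} and $\xi\cdot\vol\le\gamma Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Theorem~\ref{thm:privacy}. An edge of $H[U]$ joins different bands with probability at most $\xi$, and there are at most $\frac32\vol$ such edges. Also, $\zeta s\le\xi\ell(u)$ for every $u$ in a band with parameter $s$. So deleting the edges between bands and rounding the fees changes the costs of all packings by at most a common amount of expectation $O(\xi\cdot\vol)$. After these changes, the optimum is the sum of the optima of the bands.

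The parameters $s$ of the bands sum to $O_\gamma(n)$. By Theorem~\ref{thm:band}, the union $P$ of the computed packings satisfies
\[
\mathbb E[\cost_b(P)]\le\alpha\cdot\OPT_b+O(\gamma Z)+O_\gamma(n\nu).
\]
The cost of a clustering in $G$ exceeds its cost in $H$ by at most $|E\setminus E(H)|$. Lemmas~\ref{lem:fees} and~\ref{lem:levels}, together with $F\ge0$ and $\alpha\ge1$, bound the expected cost by
\[
(\alpha+O(\gamma))Z+O_\gamma(n\nu)\le(\alpha+O(\gamma))\OPT+O_\gamma(ns_0).\qedhere
\]
\end{proof}

\subsection{The fractional solution}

We now work in one band. Let $\Psi_u$ be row $u$ of $A^2/s^{3/2}$. A row of $A^2$ is a sum of at most $s$ rows of $A$, so $\|\Psi_u\|_2\le1$.

\begin{lemma}\label{lem:embed}
With probability $1-O(n^{-10})$, we have $|\ip{\Phi_u}{\Phi_{u'}}-\ip{\Psi_u}{\Psi_{u'}}|\le\iota^4/2$ for all $u,u'\in B$.
\end{lemma}
\begin{proof}
We use the Johnson--Lindenstrauss lemma for random signs~\cite{Ach03}: multiplication by $X_0$ preserves the squared norm of a fixed vector within a factor $1\pm a$, except with probability $2e^{-\Omega(a^2D)}$. So with the stated probability, the rows of $AX_0$ have norm at most $2\sqrt s$, and the inner products of the vectors $\Psi_uX_0$ are within $\iota^4/4$ of those of the $\Psi_u$.

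With the same probability, the rows of $\Xi_1$ and $\Xi_2$ have norm at most $2\sqrt D$, and those of $A\Xi_1$ have norm at most $2\sqrt{sD}$. Then $\bar X_1=X_1$, and
\[
\|\Phi_u-\Psi_uX_0\|_2\le\frac{2\sigma s\sqrt D+8\sigma^2sD}{s^{3/2}}=O_\gamma\!\left(\frac{L^2}{\eps^2\nu}\right).
\]
This is at most $\iota^4/20$ when $C_1$ is large.
\end{proof}

We assume this event from now on. The next lemma holds for all prices and all subsets at once, so these may depend on $\Phi$.

\begin{lemma}\label{lem:rules}
Let $q\in[0,2s]^B$ and $R\subseteq B$, and let $P$ be a packing of $R$ with at most $h$ parts. Some $h$-rule satisfies
\[
\sum_i\sur(T_i\cap R)\ge\sum_{T\in P}\sur(T)-\tau hs^2.
\]
\end{lemma}
\begin{proof}
We may assume that all parts of $P$ have positive surplus, and hence size at most $2s$. For $f\in[0,1]^B$ let
\[
Q(f)=f^\top Af-\tfrac12\|f\|_1^2-\ip qf,
\]
so that $\sur(T)=Q(\mathbf 1_T)+|T|/2$.

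\emph{A smooth optimum.} Maximize $\sum_i\big(Q(f_i)-\frac{\lambda s}2\|f_i\|_2^2\big)$ over $f_1,\dots,f_h\ge0$ that are supported on $R$ and satisfy $\sum_if_i(u)\le1$ for all $u$. Comparison with $P$ gives
\begin{equation}\label{eq:smooth}
\sum_iQ(f_i)\ge\sum_{T\in P}\sur(T)-hs-\lambda hs^2.
\end{equation}
The first-order optimality condition at $u\in R$ says that
\[
(f_i(u))_i=\Pi(t(u)),\qquad\text{where}\quad t_i(u)=\frac{2(Af_i)_u-\|f_i\|_1-q(u)}{\lambda s}.
\]
Recall that $\Pi(t)_i=(t_i-c)_+$, where $c\ge0$ is the least value that makes the sum at most $1$. Hence $\Pi(t)_i\le(t_i)_+$, and $\Pi$ is $2$-Lipschitz in the maximum norm. Since $\sum_u(Af_i)_u\le s\|f_i\|_1$, the set $S_i=\{u:t_i(u)>0\}$ has at most $2s$ elements. It contains the support of $f_i$, so $\|f_i\|_2^2\le\|f_i\|_1\le2s$.

\emph{Reading $Af_i$ from the vectors $\Phi_u$.} Fix $i$. Project $f_i$ onto the eigenspaces of $A$ whose eigenvalues have absolute value at least $\iota s$, and apply the inverse of $A$ there. The resulting vector $g$ satisfies
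\[
\|g\|_2\le\frac{\sqrt{2s}}{\iota s},\qquad\|Af_i-A^2g\|_2\le\iota s\sqrt{2s}.
\]
Put $z=\sqrt s\,g$. Then $\|z\|_2^2\le2/\iota^2$ and $(A^2g)_u=s\ip{\Psi_u}z$. Outside a set $Y_i$ of at most $2\iota s$ vertices, we have $|(Af_i)_u-s\ip{\Psi_u}z|\le\sqrt\iota\,s$.

Next we make $z$ a short combination of the $\Psi_u$. Start with $z'=0$. While some $u$ has $|\ip{\Psi_u}{z-z'}|>\iota$, add $\pm\iota\Psi_u$ to $z'$, with the sign of this inner product. Each step lowers $\|z-z'\|_2^2$ by at least $\iota^2$. So we end with $z'=\sum_uc_u\Psi_u$ and $\|c\|_1\le2/\iota^3$.

By Lemma~\ref{lem:embed}, $\|\Phi_u\|_2\le2$, so $\sum_uc_u\Phi_u$ has norm at most $4/\iota^3$. Let $\theta_i$ be its nearest point in $\Theta$. Then $|\ip{\Phi_u}{\theta_i}-\ip{\Psi_u}z|\le3\iota$ for every $u$. The three errors of $\iota$ come from the net, from Lemma~\ref{lem:embed}, and from replacing $z$ by $z'$. Take $m_i=\lfloor\|f_i\|_1\rfloor$. With $\tilde t$ as in Definition~\ref{def:rule}, we obtain
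\[
|\tilde t_i(u)-t_i(u)|\le\frac{8\sqrt\iota\,s+1}{\lambda s}\le\mu\qquad\text{for all }u\notin Y_i.
\]

\emph{Rounding to sets.} Let $f'_i$ be as in Definition~\ref{def:rule} on $R$, and zero elsewhere. It is supported on $S_i\cup Y_i$, which has at most $4s$ elements. For $u\notin\bigcup_jY_j$ we have $|f'_i(u)-f_i(u)|\le4\mu+1/p\le5\mu$. Each other vertex contributes at most $2$ to the sum over $i$ of these differences. Hence
\[
\sum_i\|f'_i-f_i\|_1\le(10\mu+4\iota)hs.
\]
On $\{f\in[0,1]^B:\|f\|_1\le4s\}$, the partial derivatives of $Q$ are at most $8s$ in absolute value. So $\sum_iQ(f'_i)\ge\sum_iQ(f_i)-\tau hs^2/3$.

Finally, choose $a,a'\in\mathbb Z_p$ uniformly. The vertices are then placed pairwise independently, so $\mathbb E[\sur(T_i\cap R)]=Q(f'_i)+\frac12\|f'_i\|_2^2\ge Q(f'_i)$. Some choice attains at least the expected total. Together with~\eqref{eq:smooth}, this proves the lemma.
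\end{proof}

Identify each vertex with its label, and define the value of the fractional solution by
\[
\val^*=|E(H[B])|-\frac\Lambda r\sum_{j\le r}\sum_{T\in P_j}\gain(T)+\sum_{u\in B}\psi(u).
\]

\begin{lemma}\label{lem:frac}
With probability $1-O(n^{-5})$, all parts of $P_1,\dots,P_r$ have at most $2s$ vertices, and $\val^*\le\OPT_b+4\zeta s|B|$.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:dp}(c), with this probability every option drawn has score within $O_\gamma(s\nu L)\le\tau s^2$ of the best. Each part chosen then has surplus at least $\tau s^2$, and so has between $1$ and $2s$ vertices. Each pass ends with \textsc{stop}. At that moment all scores are at most $3\tau s^2$. By Lemma~\ref{lem:rules}, every set $T$ of uncovered vertices then has
\[
\sur(T)\le\min(4\tau s^2,|T|^2)\le2\zeta s|T|.
\]

Let $P^*$ attain $\OPT_b$. Write $q_j$ and $\sur_j$ for the prices and surpluses in pass $j$. Remove from the parts of $P^*$ the at most $2s|P_j|$ vertices covered by $P_j$. Each removal lowers the surplus by at most $s$. Therefore
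\[
\sum_{C\in P^*}\sur_j(C)\le2s^2|P_j|+2\zeta s|B|\le\Lambda\sum_{T\in P_j}\sur_j(T)+2\zeta s|B|.
\]
Since $q_j\ge b$, this implies
\begin{equation}\label{eq:lagr}
|E(H[B])|+b(B)-q_j(B)-\Lambda\sum_{T\in P_j}\sur_j(T)\le\OPT_b+2\zeta s|B|.
\end{equation}
On the other hand, $\psi(u)=b(u)+\max_{q\in[b(u),2s]}q\cdot(\cov(u)-1)$. Fact~\ref{fact:ogd} gives
\[
\psi(u)\le b(u)+\frac1r\sum_jq_j(u)\big(\Lambda P_j(u,u)-1\big)+2\zeta s.
\]
Summing over $u$ shows that $\val^*$ exceeds the average left side of~\eqref{eq:lagr} by at most $2\zeta s|B|$.
\end{proof}

\subsection{The rounding}

The next lemma is our only use of the $\alpha$-rounding. Its procedure does not read the input graph.

\begin{lemma}\label{lem:blackbox}
Let $1\le M\le4n$, let $w$ lie in the initial set $\cW$, and let $\kappa$ be a kernel. In polynomial time, with probability $1-O(n^{-10})$, we can find a packing $P$ of $\cX$ with $\cE(w,\kappa,P)\le O(M)$ and $w(T)\le4rs$ for all $T\in P$.
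\end{lemma}
\begin{proof}
Let $k$ be a sufficiently large polynomial in $n$. Build a graph $\Gamma$ with $\lfloor kw_x\rfloor$ \emph{copies} of each label $x$. Join every pair of copies independently, with the probability given by $\kappa$. To each copy of $x$ attach its own clique of $\lfloor kb(x)\rfloor$ new vertices, all adjacent to that copy.

By Hoeffding's inequality and a union bound, every clustering of the copies has cost within $O((kM)^{3/2}\sqrt{\log(kM)})$ of its expectation. The same then holds for the gain of every set of copies. Below we use $O_\gamma(n)$ of these estimates. Together with the errors from the floors and from the absence of loops, they amount to $o(k^2)$.

We give a feasible solution of the cluster LP of $\Gamma$. For each part $T$ of $P_1,\dots,P_r$, spread weight $\Lambda/r$ uniformly over $c\in[0,1]$, and put it on the set of all copies of the labels $x\in T$ with $c\cdot\cov(x)\le1$. Each copy of $x$ is now covered with weight $\min(\cov(x),1)$. Give this same weight to its clique, and the remaining weight to the clique together with the copy.

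The edges between a copy of $x$ and its clique cost at most $kb(x)\min(\cov(x),1)$. The copy is dropped from sets of total weight $(\cov(x)-1)_+$, and dropping it lowers a gain by at most $2sk$. These two costs are at most $k\psi(x)$ in total. The LP value is therefore at most $k^2(\val(w,\kappa)+o(1))$.

Run the $\alpha$-rounding polynomially many times and keep the best result. By Markov's inequality, its cost is at most $k^2(\alpha\cdot\val(w,\kappa)+o(1))$ with the required probability.

Suppose that a cluster contains $j\ge1$ vertices of the clique of some copy, and also a vertex other than this copy and outside this clique. Splitting off the $j$ vertices cuts at most $j$ edges and separates at least $j$ non-edges, so it does not raise the cost. After all such splits, a copy that shares its cluster with another copy is cut from its whole clique. Thus the clusters with at least two copies form a packing whose cost, including the fees $\lfloor kb(x)\rfloor$, obeys the same bound.

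Now let each label independently follow a uniformly random one of its copies. Labels without copies stay uncovered. Only the terms with $x=x'$ are not reproduced in expectation, and these total at most $\sum_xw_x^2\le M$. The resulting packing has expected cost at most $\alpha\cdot\val(w,\kappa)+O(M)$. Repetition again achieves such a bound with high probability.

Finally, $\sum_{x'}w_{x'}\kappa(x,x')\le2rs$ for every $x$. So a part $T$ adds at least $\frac12w(T)(w(T)-4rs)$ to the cost, and deleting the parts with $w(T)>4rs$ only helps.
\end{proof}

\begin{lemma}\label{lem:round}
Assume the conclusion of Lemma~\ref{lem:frac}, and that all calls to Lemma~\ref{lem:blackbox} succeed. Then Algorithm~\ref{alg:round} does not abort. If $\kappa_t$ is the kernel used to compute $P_t$, then
\[
\cE(w^*,\kappa_t,P_t)\le\zeta s|B|+O_\gamma(\nu s).
\]
\end{lemma}
\begin{proof}
We have $|B|+\nu\le M\le|B|+3\nu$, and $w^*$ always belongs to $\cW$. Entropy is $1$-strongly concave in the $\ell_1$ norm, and $\cW$ only shrinks. So each return to (a) lowers the maximum entropy by at least $\chi^2/2$. Entropy lies in $[0,\ln(|\cX|+1)]$, so the limit on returns is not reached.

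Consider $w$, $w'$ and $P$ when $P_t$ is defined. We pass from $w$ to $w'$, and then to $w^*$.

Each part $T\in P\setminus P_t$ has $w(T)\le4rs\le w'(T)-w(T)$. These parts have total $w$-mass at most $\chi M$, so
\[
\cE_2(w,\kappa_t,P_t)\le\cE_2(w,\kappa_t,P)+4rs\chi M.
\]
Write $\cE_2(w,\kappa_t,P_t)=\sum_{x,x'}w_xw_{x'}\phi(x,x')$. Then $|\phi|=O(\Lambda)$, and $\phi(x,x')=0$ unless $x$ and $x'$ share a part of one of $P_1,\dots,P_r,P_t$. For fixed $x$, such labels $x'$ have mass $O(rs)$ under both $w$ and $w'$. Hence
\[
\cE_2(w',\kappa_t,P_t)\le\cE_2(w,\kappa_t,P_t)+O(\Lambda rs\chi M).
\]

By the update rule for the kernel, $\phi(x,x')$ is a function of the $t$ bits $P_1(x,x'),\dots,P_t(x,x')$. It vanishes when all of them are zero. So it is a multilinear polynomial in these bits, with no constant term and with coefficients $O_\gamma(1)$. A product of some of the bits indicates that $x$ and $x'$ lie in a common cell of the corresponding sublist. Therefore, for any vector $\tilde w$,
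\[
\cE_2(\tilde w,\kappa_t,P_t)=\sum_{\text{cells }T}c_T\,\tilde w(T)^2,\qquad |c_T|=O_\gamma(1).
\]
All these cells were measured, so $|w'(T)-w^*(T)|\le2\nu$. Each label is in $O_\gamma(1)$ cells. It follows that
\[
\cE_2(w^*,\kappa_t,P_t)\le\cE_2(w',\kappa_t,P_t)+O_\gamma(\nu M).
\]
For the linear term,
\[
\cE_1(w^*,P_t)\le\cE_1(w^*,P)\le\cE_1(w',P)+2\nu s\le\cE_1(w,P)+O(\Lambda s\chi M)+2\nu s.
\]
Adding up and using Lemma~\ref{lem:blackbox}, we get
\[
\cE(w^*,\kappa_t,P_t)\le O(\Lambda rs\chi M)+O_\gamma(\nu M)+2\nu s.
\]
Fix $\chi$ so that the first term is at most $\zeta sM/2$. Since $s\ge\nu^2$, the second is also at most $\zeta sM/2$ when $C_1$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:band}}

Define a kernel $\kappa^*$ by setting $\kappa^*(x,x')=1$ if $y(x,x')>0$ and the vertices named in $x$ and $x'$ are adjacent in $H[B]$. Set it to $0$ otherwise.

Let $P$ be any packing of $\cX$, and use the same name for the packing that it induces on $B$. An edge with $y=0$ contributes $1-P(x,x')-\alpha\le0$ to $\cost_b(P)-\alpha\cdot\val^*$. It contributes $P(x,x')\ge0$ to $\cE(w^*,\kappa^*,P)$. All other terms agree, apart from those with $x=x'$. Hence
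\[
\cost_b(P)-\alpha\cdot\val^*\le\cE(w^*,\kappa^*,P)+\alpha\Lambda|B|.
\]

The excess of $P_t$ is affine in the kernel. The coefficient of $\kappa(x,x')$ is $\frac12w^*_xw^*_{x'}g_t(x,x')$, and $|g_t|\le2\alpha\Lambda$. At most $2rs|B|$ ordered pairs of vertices have $y>0$. Applying Fact~\ref{fact:ogd} to each of them gives
\[
\frac1{r'}\sum_{t>r}\cE(w^*,\kappa^*,P_t)\le\frac1{r'}\sum_{t>r}\cE(w^*,\kappa_t,P_t)+\frac{2\alpha\Lambda}{\sqrt{r'}}\,rs|B|.
\]
The last term is at most $\zeta s|B|$, and so is $\alpha\Lambda|B|$. Lemmas~\ref{lem:round} and~\ref{lem:frac} now give the claimed bound.

For the variant with unbounded time, take an optimal packing and delete its parts of size less than $\zeta s$. This costs at most $\zeta s|B|$ and leaves at most $h$ parts. Passing to the best $h$-rule loses at most $\tau hs^2$ in total surplus, by Lemma~\ref{lem:rules}. The draw loses $O_\gamma(hs\nu L)\le\tau hs^2$, by Fact~\ref{fact:dp}(c). The final test keeps only sets of positive surplus and loses at most $2\tau hs^2$. The sum of these losses is $4\tau hs^2\le4\zeta sM$. \qed

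\subsection{Proof of Theorem~\ref{thm:node}}

We may assume that $\eps\le2\ln n$, since a smaller $\eps$ only strengthens privacy and the second error term is $O(n)$ at that value. Let $m=\lfloor e^{\eps/2}\rfloor$ and $\delta'=\delta/(10(n+1))$. We proceed in three steps.
\begin{enumerate}[nosep]
\item Compute $\cC$ by Theorem~\ref{thm:main} with parameters $(1/6,\delta')$.
\item Estimate the size of every cluster within $a$, where $a$ is a large constant multiple of $L$. Keep the clusters whose estimate exceeds $n/m+2a$; if there are more than $m$, keep none. Number the kept clusters in random order. The \emph{symbol} of a vertex is the number of its cluster, or $0$ if its cluster was not kept.
\item Let $p=1/(e^{\eps-1/2}+m)$. Independently, each vertex reports its symbol with probability $pe^{\eps-1/2}$, and each other element of $\{0,\dots,m\}$ with probability $p$. Vertices with the same nonzero report form a cluster. The others are singletons.
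\end{enumerate}

With accurate estimates, at most $m$ clusters pass the test, and those that fail have size at most $n/m+3a$. Dissolving them costs at most $n(n/m+3a)$. Each vertex misreports with probability at most $mp$, and a misreport costs at most $n$. The expected increase in cost is $O(n^2/m+n^2me^{-\eps}+na)$, as required.

For privacy, fix $v$. Given $\mathcal C$, erasing $v$ changes one cluster size by $1$, and a cluster $\{v\}$ is kept only if its estimate is inaccurate. By Fact~\ref{fact:dp}(b), the reports $Y$ of the other vertices are related by $\approx_{1/6,\delta'}$ to the reports computed from $\cC-v$ alone. For graphs $G,G'$ that differ only at $v$, chaining three such relations gives $Y(G)\approx_{1/2,5\delta'}Y(G')$.

Conditioned on everything else, each possible report of $v$ has probability between $p$ and $pe^{\eps-1/2}$. Let $O$ be a set of report vectors, and let $O_j$ be its section at report $j$ for $v$. Then
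\begin{align*}
\Pr_G[O]&\le pe^{\eps-1/2}\sum_{j=0}^m\Pr[Y(G)\in O_j]\\
&\le e^\eps\sum_{j=0}^mp\Pr[Y(G')\in O_j]+5(m+1)\delta'\le e^\eps\Pr_{G'}[O]+\delta.
\end{align*}
This completes the proof. \qed

\section{Lower bounds}\label{sec:lower}

Both proofs fix disjoint \emph{anchor sets} $A_j$ and give each of a number of \emph{free} vertices a random type $j$. A free vertex of type $j$ is adjacent to all of $A_j$ and to no other anchor. A clustering \emph{decodes} $v$ as $j$ if $A_j$ is the only anchor set that has more than half of its vertices in the cluster of $v$.

If $v$ is not decoded as its type, then it is in at least $\min_j|A_j|/2$ violated pairs with anchors. These pairs are distinct for distinct free vertices.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\lceil e^{\eps/2}\rceil\le n/4$. Take $|A_0|=\lfloor n/4\rfloor$ and $|A_1|=\dots=|A_m|=k=\lfloor n/(4m)\rfloor$. All other vertices are free, and there are at least $n/2$ of them. Independently, each gets type $0$ with probability $1/2$, and otherwise a uniform type in $[m]$. Each anchor set forms a clique with the free vertices of its type, and there are no other edges. Thus $\OPT=0$.

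Fix a free vertex $v$, and define
\[
a=\Pr[v\text{ is decoded as some }j\in[m]\mid\text{type }0],\qquad
c=\frac1m\sum_{j=1}^m\Pr[v\text{ is decoded as }j\mid\text{type }j].
\]
Changing the type of $v$ changes only edges at $v$. Node privacy therefore gives $c\le e^\eps a/m+\delta$.

If $c\le1/2$, then the pairs between $v$ and the anchors cost at least $k/8=\Omega(ne^{-\eps/2})$ in expectation. Otherwise $a\ge0.4me^{-\eps}\ge0.4e^{-\eps/2}$. A vertex of type $0$ that is decoded as some $j\ge1$ is separated from at least half of $A_0$. So in this case the expected cost of these pairs is at least $a|A_0|/4=\Omega(ne^{-\eps/2})$. Summing over the free vertices proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Let $n$ be large and $m=\lfloor n^{c/2}\rfloor$. Take $m$ anchor cliques of size $k=\lfloor n/(2m)\rfloor$, and $t=\lceil4\eps n/\ln m\rceil$ free vertices with independent uniform types in $[m]$. This time there are no edges between free vertices, and all remaining vertices are isolated. Clustering by type shows that $\mathbb E[\OPT]\le t^2/m$.

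Call a partition of the free vertices \emph{revealing} if distinct types can be assigned to some of its parts so that at least $t/2$ vertices receive their true type. For a partition that is independent of the types, this has probability at most
\[
(t+1)^m\,2^t\,m^{-t/2}\le e^{-\eps n}.
\]
We can delete all edges at the free vertices by changing at most $n/2$ anchors, one at a time. The graph that remains is independent of the types. Joint privacy applies at each change to the partition induced on the free vertices. So on the original graph, this partition is revealing with probability at most $e^{\eps n/2}e^{-\eps n}=o(1)$.

If it is not revealing, then at least $t/2$ free vertices are not decoded as their types. The expected cost is therefore at least $tk/5$, and $\alpha t^2/m+n^{2-c}\ge tk/5$. Since $n^{2-c}=o(tk)$, we conclude that $\alpha=\Omega(km/t)=\Omega(\log n)$.
\end{proof}

\end{document}
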